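# Polynomial-Time Visual Autoregressive Transformers Must Use $n^{2-o(1)}$ Memory, Even with Recomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known memory lower bounds for the KV cache assume that each key and value is seen only once. A generator, however, can discard them and recompute them later. We bound how much memory this can save in a Visual Autoregressive (VAR) transformer with an $n\times n$ token map, $L$ layers and embedding dimension $d$. Our bounds are unconditional. They apply to every exact real-number program built from arithmetic, comparisons, $\exp$, $\log$ and the Gaussian distribution function, with free access to its input and weights.

For softmax attention alone, even with one layer, polynomial time requires $n^{2-o(1)}$ registers. With GELU feed-forward layers the trade-off is tight: for almost all weights, the optimal time with $n^{2-\varepsilon}d$ registers is $n^{(\varepsilon^2/4+o(1))L\log_2 n}$. When $L\ge\log_2 n$, the least memory that allows polynomial time is $\Theta(n^2d)$. The proofs use functional transcendence to show that no algebraic rearrangement can avoid repeated work.

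## 1 Introduction

A VAR transformer [TJY+24] generates an image from coarse to fine. Every token attends to all tokens of its own scale and of earlier scales, and storing their representations is a main cost of inference.

Cao et al. [CLK+25] proved that this takes $\Omega(n^2d)$ bits when the keys and values form an arbitrary stream that is read once. In an actual model, the keys and values are functions of an input that remains available. If time is unlimited, $O(Ld\log n)$ real registers suffice for exact generation (Theorem 5.3 with $t=\log_2 n$). So memory can be necessary only for *efficient* generation.

**Problem 1.1.** *Can a VAR transformer be evaluated in polynomial time with $n^{2-\varepsilon}$ memory?*

Analyzing recomputation schedules for the usual computation graph does not settle this. A program may use other formulas, or keep combinations of many activations in one register, and such methods can beat every schedule [BC92, CM24]. We allow all of them.

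**Definition 1.2** (Exact program, informal version of Definition 3.2). An exact program has $S$ real registers, read-only input and write-only output. It may use arithmetic, square roots, real constants and branching. It may also *call* $\exp$, $\log$ and the Gaussian distribution function $\Phi$.

Our first theorem gives a negative answer to Problem 1.1 for these programs.

**Theorem 1.3** (Attention alone, informal version of Theorem 4.6). *Consider an attention-only VAR transformer with nondegenerate weights, and let $Q=n^2/S$ exceed a suitable constant. Every exact program with $S\ge d$ registers makes $Q^{\Omega(L\log\log Q)}$ calls. In particular, polynomial time requires $S\ge n^{2-O(1/\log\log n)}$.*

The next question is quantitative.

**Problem 1.4.** *How much time does a given saving in memory cost?*

We answer it for transformers with GELU feed-forward layers.

**Theorem 1.5** (Tight trade-off, informal version of Theorems 5.2 and 5.3). *Let $d\ge4$. For almost all weights, a program with at most $n^2d/(68\cdot4^t)$ registers needs time $2^{Lt(t+1)}$. Conversely, $O(L(t+1)n^2d/4^t)$ registers suffice for time $2^{Lt(t+6)}\,\mathrm{poly}(n,d,L)$.*

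Both theorems concern real-valued tokens, as in [CLK+25]. For tokens rounded to a codebook we obtain a bound exponential in the depth (Corollary 5.5). We prove nothing about approximate or finite-precision programs. A finite-precision model can be evaluated in polynomial time, so the analogous lower bound in bits would separate logarithmic space from $\mathsf P$.

### 1.1 Our Contributions

- We prove a superpolynomial time lower bound for exact VAR generation with $n^{2-\varepsilon}$ memory. It uses no hardness conjecture, no oracle and no fixed computation graph.
- With GELU layers, we determine the time–memory trade-off, including the leading constant in the exponent.
- We show that the cost of saving memory also grows exponentially with depth for quantized VAR models and for causal transformers.

### 1.2 Roadmap

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats attention alone. Section 5 proves the tight trade-off. Section 6 states what remains open.

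## 2 Related Work

We review work on VAR models, on KV-cache compression, and on lower bounds.

### 2.1 Visual Autoregressive Models

Next-scale prediction was introduced in [TJY+24]. The closest work to ours is [CLK+25], whose lower bound is a reduction from the Index problem. We follow its formalization and add depth, residual connections, per-token input embeddings and optional feed-forward layers. As there, we use one head and no normalization layers.

### 2.2 KV Cache Compression

Haris and Onak [HO25] proved streaming lower bounds for attention. Nearly tight bounds for coresets and for streaming approximation appear in [LAK26, CFI+26]. These results concern one layer whose keys cannot be read again. If they can, one layer needs very little memory [RS21]. Recomputing keys and values from stored residual vectors is studied experimentally in [QZS+26].

### 2.3 Theoretical Limitations of Transformers

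The time lower bounds of [AS23, SXYY26] are polynomial and do not involve memory. Superpolynomial time–space trade-offs are classical for pebbling a fixed graph [LT82], and they transfer to general programs relative to a random oracle [DKW11].

We borrow three ideas. Cutting a computation into intervals, each of which inherits only $S$ values, is the standard method for time–space trade-offs [Tom80, LT82]. The first step of Lemma 4.1 is Ax's argument for the functional Schanuel theorem [Ax71]. Lemma 4.5 eliminates parties one at a time, like the multiparty argument of [BNS92], but by differentiation, as in Abelson's two-party bound [Abe80].

## 3 Preliminary

Section 3.1 defines the transformer, Section 3.2 defines the programs, and Section 3.3 recalls facts about differentials.

### 3.1 Visual Autoregressive Transformer

Let $n=2^K$. Scale $k\in\{0,\dots,K\}$ has a set $G_k$ of $4^k$ tokens. Write $G_{\le k}=G_0\sqcup\dots\sqcup G_k$ and $G=G_{\le K}$.

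Fix up-interpolation matrices $U_k\in\mathbb R^{G_k\times G_{k-1}}$ with at most 16 nonzero entries per row. We assume that every $j\in G_{k-1}$ has a *copy* $\iota(j)\in G_k$, whose row of $U_k$ is the $j$-th unit vector. Nearest-neighbor upsampling is an example.

**Definition 3.1** (VAR transformer). The weights are $W_\ell,V_\ell,A_\ell,B_\ell\in\mathbb R^{d\times d}$ for $\ell\in[L]$. The input $x=(x_i)_{i\in G}$ gives each token an embedding $x_i\in\mathbb R^d$ of position, conditioning and noise. For $i\in G_k$ and $j\in G_{\le k}$, define

$$
\begin{aligned}
h_i^0&=x_i+\sum_{j'\in G_{k-1}}(U_k)_{ij'}h_{j'}^L,
& a_{ij}^\ell&=(h_i^{\ell-1})^\top W_\ell h_j^{\ell-1},\\
g_i^\ell&=h_i^{\ell-1}+\frac{\sum_{j\in G_{\le k}}e^{a_{ij}^\ell}\,V_\ell h_j^{\ell-1}}{\sum_{j\in G_{\le k}}e^{a_{ij}^\ell}},
& h_i^\ell&=g_i^\ell+B_\ell\,\mathrm{GELU}(A_\ell g_i^\ell).
\end{aligned}
$$

The first sum is empty for $k=0$, and $\mathrm{GELU}(p)=p\,\Phi(p)$ acts entrywise. The output is $(h_i^L)_{i\in G_K}$. The model is *attention-only* if every $B_\ell=0$.

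Layer $\ell$ of scale $k$ is called *stage* $s=kL+\ell$. It has $N_s=4^k$ tokens. Its *inputs* are the vectors $h_j^{\ell-1}$ for $j\in G_{\le k}$, and its *logits* are the $a_{ij}^\ell$.

### 3.2 Exact Programs

**Definition 3.2** (Exact program). An exact program is a finite tree of instructions acting on $S$ real registers, initially zero. An instruction does one of the following:

- loads a coordinate of $x$ or a real constant;
- applies $+,-,\times,\div$ or $\sqrt{\ }$;
- makes a *call* to $\exp$, $\log$ or $\Phi$;
- branches on the sign of a register;
- writes a register to a coordinate of the write-only output.

An undefined operation aborts the run. The *time* and the *number of calls* are maxima over paths. The program *computes* the model if its output is exactly correct on a set of inputs of positive Lebesgue measure.

The program may depend on the weights, and its control state is free, so loop counters and addresses cost nothing. Fixing coin flips shows that our lower bounds also cover randomized programs with positive success probability. We assume $S\ge d$ throughout.

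**Lemma 3.3** (Localization). *If a program computes the model, there is a nonempty open set on which it follows one path, all its values are real-analytic, and its output is correct.*

*Proof.* We claim that, at each depth of the tree, the input space is a null set together with countably many connected open sets, on each of which the path is fixed and the values are analytic. Indeed, on such a set an operand either vanishes identically or has a null zero set. In the second case, delete that zero set and pass to connected components. The next instruction then either aborts throughout a component or preserves the claim there.

One of the final sets meets the set of correct inputs in positive measure. Analytic functions that agree on a set of positive measure agree on the whole connected set. ∎

Fix a point of this open set. From now on, the program is a straight line of instructions, and all values of the program and the model are holomorphic germs at that point.

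### 3.3 Differentials and Derivations

Let $\mathcal M$ be the field of meromorphic germs at the chosen point, and let $\mathbb K=\mathbb C(x)$. Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb C$. It is generated by symbols $\mathrm df$, subject only to $\mathbb C$-linearity and the product rule. Linear functionals on $\Omega$ correspond to $\mathbb C$-linear derivations $D:\mathcal M\to\mathcal M$, through $\mathrm df\mapsto Df$. Elements are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent.

Each partial derivative $\partial_\alpha$ with respect to an input coordinate acts on $\Omega$ by the Lie derivative

$$\mathcal L_\alpha(f\,\mathrm dg)=(\partial_\alpha f)\,\mathrm dg+f\,\mathrm d(\partial_\alpha g).$$

We use the following classical fact.

**Lemma 3.4** ([Ax71]; [Ros76, Proposition 4]). *Let $c_1,\dots,c_r\in\mathbb C$ be linearly independent over $\mathbb Q$. Let $v_1,\dots,v_r\in\mathcal M\setminus\{0\}$ and $w\in\mathcal M$. If $\sum_ic_i\,\mathrm dv_i/v_i=\mathrm dw$, then every $v_i$ is constant.*

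## 4 Truly Sub-quadratic Memory in Polynomial Time is Impossible

Section 4.1 shows that the results of calls can be perturbed independently. Section 4.2 tracks such perturbations through a program, and Section 4.3 tracks them through attention. Section 4.4 contains the main lemma, and Section 4.5 proves the lower bound.

### 4.1 Independence of Transcendental Calls

Put $\varphi=\Phi'$. For holomorphic germs $\lambda$ and $u$, define

$$\theta(\lambda)=\frac{\mathrm d(e^\lambda)}{e^\lambda}-\mathrm d\lambda,\qquad \eta(u)=\mathrm d\Phi(u)-\varphi(u)\,\mathrm du.$$

These forms need not vanish, because $\mathrm d$ respects only algebraic identities. Both vanish on constants. The map $\theta$ is $\mathbb Q$-linear, and $\eta(-u)=-\eta(u)$. The values of a derivation $D$ on these forms are

$$\chi_D(\lambda)=\frac{D(e^\lambda)}{e^\lambda}-D\lambda,\qquad \psi_D(u)=D\Phi(u)-\varphi(u)Du.$$

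One can think of them as errors injected into the results of calls.

**Lemma 4.1** (Independent perturbations). *Let $\mu_1,\dots,\mu_q$ be linearly independent over $\mathbb Q$ modulo constants. Let $u_1,\dots,u_r$ be nonconstant, with $u_i\ne\pm u_j$ for $i\ne j$. Then there is a derivation $D$ that vanishes on $\mathbb K$ and has any prescribed values $\chi_D(\mu_b),\psi_D(u_i)\in\mathcal M$.*

*Proof.* It suffices to show that the forms $\mathrm dx_\alpha$, $\theta(\mu_b)$ and $\eta(u_i)$ are linearly independent. Every $\partial_\alpha$ vanishes on the forms $\theta$ and $\eta$, so no relation involves a $\mathrm dx_\alpha$.

**Step 1: the forms $\theta$.** We have $\mathcal L_\alpha\theta(\lambda)=0$. Take a shortest relation $\sum_bf_b\theta(\mu_b)=0$, with one coefficient equal to 1. Applying $\mathcal L_\alpha$ gives a shorter relation, which must be trivial. Hence every $f_b$ is constant.

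Write $f_b=\sum_in_{bi}c_i$, with integers $n_{bi}$ and $\mathbb Q$-independent $c_i\in\mathbb C$. Put $\nu_i=\sum_bn_{bi}\mu_b$. Then $\sum_ic_i\,\mathrm d(e^{\nu_i})/e^{\nu_i}=\mathrm d\sum_ic_i\nu_i$. By Lemma 3.4, every $\nu_i$ is constant. Thus all $n_{bi}$ vanish, a contradiction.

**Step 2: a shortest relation among the forms $\eta$.** Let $\Theta$ be the span of all forms $\theta(\lambda)$. Put

$$\lambda_i=-u_i^2/2,\qquad\theta_i=\theta(\lambda_i),\qquad\zeta_i=\eta(u_i)-\Phi(u_i)\theta_i.$$

Since $\mathrm d\varphi(u_i)=\varphi(u_i)(\theta_i-u_i\,\mathrm du_i)$, we have $\mathcal L_\alpha\eta(u_i)=\varphi(u_i)(\partial_\alpha u_i)\theta_i$ and $\mathrm d\eta(u_i)=-\varphi(u_i)\theta_i\wedge\mathrm du_i$. Therefore

$$\mathcal L_\alpha\zeta_i=0,\qquad\mathrm d\zeta_i=\theta_i\wedge\zeta_i.$$

Suppose that $\sum_ic_i\zeta_i\in\Theta$ is a nontrivial relation with the fewest terms. Discard its zero terms and normalize $c_1=1$. Write

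$$\sum_ic_i\zeta_i=\sum_b\gamma_b\,\theta(\nu_b),\tag{1}$$

where the $\nu_b$ are now $\mathbb Q$-independent modulo constants and $\nu_1=\lambda_1$. Applying $\mathcal L_\alpha$ shows that the $c_i$ are constant, by minimality. It then shows that the $\gamma_b$ are constant, by Step 1. The exterior derivative of (1) is therefore

$$\sum_ic_i\,\theta_i\wedge\zeta_i=0.\tag{2}$$

Contract (2) with any derivation $D$, and subtract $\chi_D(\lambda_1)$ times the original relation. This gives

$$\sum_{i>1}c_i\bigl(\chi_D(\lambda_i)-\chi_D(\lambda_1)\bigr)\zeta_i\in\Theta.$$

By minimality, all these coefficients vanish for every $D$. So $\theta_i=\theta_1$, and Step 1 shows that $u_i^2=u_1^2+\kappa_i$ for constants $\kappa_i$. Here $\kappa_i\ne0$ for $i>1$. Equations (1) and (2) now give $\theta_1\wedge\sum_b\gamma_b\theta(\nu_b)=0$, so $\gamma_b=0$ for $b>1$.

**Step 3: the contradiction.** Put $y=e^{-\lambda_1}\bigl(\gamma_1+\sum_ic_i\Phi(u_i)\bigr)$. Equation (1) becomes

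$$\mathrm dy-u_1y\,\mathrm du_1=\sum_ic_i'\,\mathrm du_i,$$

where the $c_i'=c_i\varphi(u_i)e^{-\lambda_1}$ are nonzero constants. Thus $\mathrm dy$ is a multiple of $\mathrm du_1$. So $y$ and all the $u_i$ lie in a finite extension of $\mathbb C(u_1)$.

Take the normalized trace to $\mathbb C(u_1)$, which commutes with differentiation in $u_1$. For $i>1$ the trace of $u_i$ is zero, because $u_1^2+\kappa_i$ is not a square in $\mathbb C(u_1)$. We obtain a rational function $R$ with $R'(u)-uR(u)=c_1'\ne0$. A pole of $R$ would give a pole on the left, so $R$ is a polynomial. But then the left side is zero or has positive degree, a contradiction. ∎

### 4.2 Intervals of a Computation

The *exponent* of a call is $u$ for $\exp(u)$, $\log u$ for $\log(u)$, and $-u^2/2$ for $\Phi(u)$. For an interval $I$ of consecutive instructions, we use the following notation.

- $b(I)$ is the list of the $S$ register contents at the start of $I$.
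- $\Lambda(I)$ is the $\mathbb Q$-span, modulo constants, of the exponents of the calls in $I$.
- $F(I)$ is the field generated over $\mathbb K$ by $b(I)$, the values computed in $I$, and $e^\lambda$ for each exponent $\lambda$ in $I$.

**Lemma 4.2** (Propagation). *Let $D$ vanish on $\mathbb K$ and on $b(I)$. Let $E\subseteq\mathcal M$ be a field that contains $\chi_D(\lambda)$ for every exponent $\lambda$ in $I$, and $\psi_D(u)$ for every call $\Phi(u)$ in $I$. Then $D$ maps $F(I)$ into the compositum $EF(I)$. If all these values are zero, then $D$ vanishes on $F(I)$.*

*Proof.* Use induction along $I$. The usual differentiation rules handle arithmetic and square roots. For calls, use

$$De^\lambda=e^\lambda(D\lambda+\chi_D(\lambda)),\quad D\log u=\frac{Du}{u}-\chi_D(\log u),\quad D\Phi(u)=\varphi(u)Du+\psi_D(u).\qquad ∎$$

### 4.3 Poles of Softmax Attention

For the rest of Section 4, the model is attention-only. Its weights are *nondegenerate*: every $V_\ell$ is invertible, and $W_\ell^\top\ne\pm W_\ell$. The second condition says that $W_\ell$ and $W_\ell^\top$ are linearly independent.

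Fix integers $m\ge1$ and $t\ge0$. Put

$$N=n^2/4^t,\qquad\sigma=m2^mS,\qquad\text{and assume } N>16m^2\sigma.\tag{3}$$

In particular, $N>32d$. Call the last $L(t+1)$ stages *active*. *Mark* the $N$ tokens of scale $K-t$ and their iterated copies, and identify the marked tokens of each of these scales with $[N]$. At an active stage we omit the layer index. A marked input of the next stage is then $g_i$, or $g_i$ plus an input embedding.

A logit $a_{ij}$ is *marked* if $i,j\in[N]$ and $i\ne j$. For these logits put $y_{ij}=e^{a_{ij}}$, and call $(y_{ij})_j$ *row $i$*.

Let $F_s$ be the field generated over $\mathbb K$ by the exponentials of all logits of stages at most $s$. The inputs and logits of stage $s$ lie in $F_{s-1}$. Let $F_s^-$ be generated over $F_{s-1}$ by the exponentials of the unmarked logits of stage $s$. For marked $i$,

$$g_i=h_i+\frac{v_i+\sum_{j\in[N]\setminus\{i\}}y_{ij}Vh_j}{Z_i},\qquad Z_i=z_i+\sum_{j\in[N]\setminus\{i\}}y_{ij},\tag{4}$$

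where $z_i$ and the entries of $v_i$ and $h_j$ lie in $F_s^-$.

All spans of germs below are over $\mathbb Q$ and modulo constants. Let $\Lambda_s$ be the span of the logits of stages at most $s$. Let $\Lambda$ be the span of all logits and all exponents of the program.

Lemma 4.1 gives derivations dual to a basis of $\Lambda$, which vanish on $\mathbb K$ and have $\psi=0$ at every $\Phi$ call. Their linear combinations assign to each $\mathbb Q$-linear map $\chi:\Lambda\to\mathcal M$ a derivation $D_\chi$ with $\chi_{D_\chi}=\chi$ on $\Lambda$. This assignment is $\mathcal M$-linear. Induction over the stages shows that

$$\chi(\Lambda_{s-1})=0\ \Longrightarrow\ D_\chi F_{s-1}=0\ \text{ and }\ D_\chi e^a=\chi(a)e^a\ \text{ for every logit $a$ of stage $s$}.\tag{5}$$

**Lemma 4.3** (Independence within a stage). *At every active stage $s$ the following hold.*

1. *The coordinates of the marked inputs are algebraically independent over $\mathbb C$. Hence, for each $i$, the vectors $V(h_j-h_{j'})$ with $j,j'\in[N]\setminus\{i\}$ span $\mathcal M^d$.*
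2. *The $y_{ij}$ are algebraically independent over $F_s^-$.*

*Proof.* We prove a stronger form of Part 1 by induction. The marked input coordinates are algebraically independent over some field $P\supseteq\mathbb C$ that contains all other inputs of stage $s$ and all logits of earlier stages.

At the first layer of a scale, let $P$ consist of the germs that do not depend on the embeddings $x_i$ of the marked tokens of that scale. Each marked input is $x_i$ plus a vector over $P$, so the statement holds.

Suppose it holds at stage $s$. Consider a linear relation modulo constants among the logits of stages at most $s$, with coefficient $c_{ij}$ on the marked logit $a_{ij}$. View it as a polynomial over $P$. For distinct marked $i$ and $j$, the terms involving both $h_i$ and $h_j$ sum to $h_i^\top(c_{ij}W+c_{ji}W^\top)h_j$. Nondegeneracy forces $c_{ij}=c_{ji}=0$.

So for each marked logit there is a map $\chi$ that equals 1 on it and 0 on all other logits of stages at most $s$. By (5), the derivation $y_{ij}^{-1}D_\chi$ vanishes on $F_s^-$ and acts as $\partial/\partial y_{ij}$. This proves Part 2.

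Finally, (4) gives

$$\frac{\partial g_i}{\partial y_{ij}}-\frac{\partial g_i}{\partial y_{ij'}}=\frac{V(h_j-h_{j'})}{Z_i}.$$

These vectors span $\mathcal M^d$, and $g_i$ involves only row $i$. By the Jacobian criterion, the marked output coordinates are algebraically independent over $F_s^-$. If stage $s+1$ belongs to the same scale, we can therefore take $P=F_s^-$ there. ∎

Say that $\chi$ *moves* row $i$ if the values $\chi(a_{ij})$, for $j\in[N]\setminus\{i\}$, are not all equal. A rational function of the $y$'s has a *pole at $Z_i$* if $Z_i$ divides its denominator in lowest terms. Enlarging the coefficient field does not change this property, as long as the variables stay independent.

**Lemma 4.4** (Poles). *Fix an active stage $s$ and a marked token $i$.*

1. *If $w\ne0$ is a vector over the field generated by $F_s^-$ and the rows other than $i$, then $g_i^\top w$ has a pole at $Z_i$.*
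2. *Let $F_s^-\subseteq P\subseteq P'$ be subfields of $\mathcal M$. Let $Y$ be a union of rows that includes row $i$ and is algebraically independent over $P'$. Suppose that $\chi$ moves row $i$, $\chi(\Lambda_{s-1})=0$, $\chi(\Lambda)\subseteq P'$ and $D_\chi P\subseteq P'$. If $f\in P(Y)$ has a pole at $Z_i$, then so does $D_\chi f\in P'(Y)$.*

*Proof.* A polynomial of degree at most one is divisible by $Z_i$ only if its coefficients on row $i$ are all equal.

For Part 1, pair the numerator in (4) with $w$. Its coefficients on row $i$ are $(Vh_j)^\top w$. They are not all equal, by Lemma 4.3.

For Part 2, (5) shows that $D_\chi$ maps $P[Y]$ into $P'[Y]$. Also, $D_\chi Z_i=D_\chi z_i+\sum_j\chi(a_{ij})y_{ij}$ is not divisible by $Z_i$. Write $f=Z_i^{-e}f_0$, where $e\ge1$ and $f_0$ has neither a zero nor a pole at $Z_i$. Then

$$D_\chi f=Z_i^{-e-1}\bigl(Z_iD_\chi f_0-ef_0D_\chi Z_i\bigr)$$

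has a pole of order $e+1$. ∎

### 4.4 Hardness of Combining Intervals

A program need never hold a logit in a register, since it can use $e^a=e^{a+u}e^{-u}$. We therefore measure progress by linear spans.

Let $\mathcal Z$ be the space of rational $N\times N$ matrices with zero diagonal and zero row sums. Its dimension is $N(N-2)$. For an active stage $s$, with marked logits $a_{ij}$, define

$$R_s(I)=\Bigl\{c\in\mathcal Z:\ \sum_{i,j}c_{ij}a_{ij}\in\Lambda(I)+\Lambda_{s-1}\Bigr\},\qquad\rho_s(I)=\dim R_s(I).$$

The proof of Lemma 4.3 shows that $\rho_s=0$ on an empty interval. Appending one instruction increases $\rho_s$ by at most one.

**Lemma 4.5** (Elimination). *Let stages $s$ and $s+1$ be active. Suppose that $I$ is the union of intervals $I_1,\dots,I_m$, each with $\rho_s(I_r)\le3\sigma N$. Then $\rho_{s+1}(I)<3\sigma N$.*

The idea is as follows. An element of $\Lambda(I)$ is a sum with one term from each $I_r$. We construct $m$ derivations whose product annihilates every such sum. The same product preserves poles at most softmax denominators, so it cannot annihilate many logits of the next stage.

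*Proof.* **Constructing the derivations.** Let $E_0=\mathbb K(b(I_1),\dots,b(I_m))$. We construct fields $E_0\subseteq\dots\subseteq E_m$ such that $E_r$ has at most $2^rmS\le\sigma$ generators over $\mathbb K$.

Given $E_{r-1}$, let $\mathcal X$ be the space of linear maps $\Lambda\to\mathbb Q$ that vanish on $\Lambda(I_r)+\Lambda_{s-1}$. To each $\xi\in\mathcal X$, associate the vector of values of $D_\xi$ on the generators of $E_{r-1}$. Choose $\xi_1,\dots,\xi_q\in\mathcal X$ whose vectors form a basis of the $\mathcal M$-span of all these vectors. Then $q\le2^{r-1}mS$.

For each $\xi\in\mathcal X$ there are unique $f_1,\dots,f_q\in\mathcal M$ such that

$$\hat\xi=\xi-\sum_{e=1}^qf_e\xi_e\qquad\text{satisfies}\qquad D_{\hat\xi}E_{r-1}=0.$$

The map $\xi\mapsto\hat\xi$ is $\mathbb Q$-linear. Call a row *$r$-blocked* if no $\hat\xi$ moves it.

We count the $r$-blocked rows. Each $\xi$ induces the functional $c\mapsto\sum c_{ij}\xi(a_{ij})$ on $\mathcal Z$. These functionals form the annihilator of $R_s(I_r)$, which has dimension at least $N(N-2)-3\sigma N$. So the functionals induced by the $\hat\xi$ span an $\mathcal M$-space of dimension at least $N(N-2)-3\sigma N-\sigma$. Each blocked row imposes $N-2$ independent conditions on this space. Hence the number of $r$-blocked rows is at most

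$$\frac{\sigma(3N+1)}{N-2}\le4\sigma.$$

A rational vector space is not a finite union of proper subspaces. We can therefore choose one $\xi$ such that $\hat\xi$ moves every row that is not $r$-blocked. Set $X_r=D_{\hat\xi}$ and $E_r=E_{r-1}(f_1,\dots,f_q)$. Note that $\hat\xi(\Lambda)\subseteq E_r$.

**The product annihilates $R_{s+1}(I)$.** By Lemma 4.2, $X_r$ maps $E_{r-1}F(I_j)$ into $E_rF(I_j)$ for every $j$. It also vanishes on $E_{r-1}F(I_r)$. Thus $X_m\cdots X_1$ vanishes on every $F(I_r)$.

Let $h_i'$ be the marked inputs of stage $s+1$, and let $W'$ be its attention matrix. For $c\in R_{s+1}(I)$, put

$$f_c=\sum_{i,j}c_{ij}(h_i')^\top W'h_j'.$$

By definition, $f_c$ is a sum of elements of the fields $F(I_r)$, a constant, and a combination of logits of stages at most $s$. Those logits lie in $F_{s-1}$, on which $X_1$ vanishes. Hence

$$X_m\cdots X_1f_c=0.\tag{6}$$

**The product preserves poles.** Put $P_r=E_rF_s^-$. By (5), $X_rP_{r-1}\subseteq P_r$. The field $P_m$ has transcendence degree at most $\sigma$ over $F_s^-$. By Lemma 4.3, we can delete at most $\sigma$ of the $y_{ij}$ so that the rest are algebraically independent over $P_m$. Call a token *intact* if nothing was deleted from its row, and let $Y$ be the union of the intact rows.

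Let $c\in R_{s+1}(I)$ be supported on pairs of intact tokens. This imposes at most $2\sigma N$ linear conditions, and it ensures that $f_c\in F_s^-(Y)$. Suppose that row or column $i$ of $c$ is nonzero. Since $c_{ii}=0$,

$$f_c=g_i^\top w+f',\qquad w=\sum_{j\ne i}\bigl(c_{ij}W'+c_{ji}W'^\top\bigr)h_j',$$

where $w$ and $f'$ do not involve the variables of row $i$. Nondegeneracy and Lemma 4.3 at stage $s+1$ give $w\ne0$. So $f_c$ has a pole at $Z_i$, by Part 1 of Lemma 4.4.

If row $i$ is not $r$-blocked for any $r$, then $m$ applications of Part 2 show that $X_m\cdots X_1f_c$ has a pole. This contradicts (6). Thus $c$ is supported on pairs of tokens whose rows are blocked at some step, and there are at most $4m\sigma$ such tokens. By (3),

$$\rho_{s+1}(I)\le2\sigma N+(4m\sigma)^2<3\sigma N.\qquad ∎$$

### 4.5 Lower Bound Result for Attention Alone

**Theorem 4.6** (Attention alone, formal version of Theorem 1.3). *Consider an attention-only VAR transformer with nondegenerate weights. Let $m\ge1$ and $t\ge0$ be integers with $16m^32^m4^tS<n^2$. Every exact program that computes the model with $S\ge d$ registers makes at least*

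$$m^{L(t+1)}$$

*calls. In particular, if $Q=n^2/S\ge2^{68}$, it makes $Q^{\Omega(L\log\log Q)}$ calls.*

*Proof.* The hypothesis is exactly (3). Call an interval *$s$-heavy* if $\rho_s(I)\ge3\sigma N$.

Let $s$ be the last stage and let $I$ be the whole program. Suppose that $R_s(I)\ne\mathcal Z$. Then some $\chi:\Lambda\to\mathbb Q$ vanishes on $\Lambda(I)+\Lambda_{s-1}$ and moves a row $i$. Since $b(I)=0$, Lemma 4.2 shows that $D_\chi$ annihilates every output. But Lemma 4.4, with $P=P'=F_s^-$, gives $D_\chi g_i\ne0$. Hence $\rho_s(I)=N(N-2)\ge3\sigma N$, and the whole program is heavy for the last stage.

Next, every $(s+1)$-heavy interval contains $m$ disjoint $s$-heavy intervals, whenever $s$ is active. To see this, scan the interval and cut each time $\rho_s$ of the current piece reaches $3\sigma N$. If fewer than $m$ pieces reach that value, the interval is a union of $m$ possibly empty pieces with $\rho_s\le3\sigma N$. This contradicts Lemma 4.5.

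Repeating this step gives $m^{L(t+1)-1}$ disjoint intervals that are heavy for the first active stage. Each contains at least $3\sigma N\ge m$ calls.

For the last statement, take $m=t=\lfloor(\log_2Q)/4\rfloor\ge17$. Then $16m^3<2^m$, so $16m^32^m4^t<2^{4m}\le Q$. ∎

If the time is polynomial in $n$, then $\log Q\,\log\log Q=O(\log n)$. This gives $S\ge n^{2-O(1/\log\log n)}$.

Since residual feed-forward layers can be set to zero, Theorem 4.6 is also a worst-case lower bound for models with any activation function.

## 5 The Time–Memory Trade-off with GELU Layers is Tight

Section 5.1 proves a rank bound for attention. Sections 5.2 and 5.3 give the lower and upper bounds, and Section 5.4 derives their consequences.

### 5.1 Rank of the Attention Jacobian

A *neuron* $e$ of a stage is a coordinate of $A_\ell g_i^\ell$, for a token $i$ of that stage. Write $p_e$ for its value. For a neuron $e$ of stage $s-1$ and a neuron $e'$ of stage $s$, let $J_{e'e}$ be the derivative of $p_{e'}$ with respect to the activation $\mathrm{GELU}(p_e)$, treated as a free variable. This derivative is an analytic function of $x$.

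**Lemma 5.1** (Generic rank). *Let $d\ge4$. The following hold for all weights outside a null set.*

1. *The $p_e$ are nonconstant and pairwise distinct up to sign, and no column of $B_L$ is zero.*
2. *Let $s\ge2$. Let $\mathcal R$ be any set of neurons of stage $s$, and let $\mathcal C$ consist of at least three quarters of the neurons of stage $s-1$. Then $J[\mathcal R,\mathcal C]$ has rank at least $|\mathcal R|/16$ over $\mathcal M$.*

*Proof.* There are finitely many conditions, and each follows from the nonvanishing of a real-analytic function. So it suffices to give one witness for each condition.

When all $V_\ell$ and $B_\ell$ vanish, every $h^\ell$ equals $h^0$, which is an invertible linear function of $x$. Choosing the rows of the $A_\ell$ to be nonzero and distinct up to sign gives a witness for the conditions on the $p_e$. The condition on $B_L$ is clearly generic.

The same witness shows that, for almost all weights, each map $x\mapsto(h_j^{\ell-1})_{j\in G}$ has a nonsingular Jacobian somewhere. Its image then contains an open set. So in Part 2 we may choose the inputs of stage $s$ freely.

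Call a token of stage $s-1$ *good* if at least $\lceil d/2\rceil$ of its neurons lie in $\mathcal C$. More than half of these tokens are good.

Keep the $\lceil N_{s-1}/2\rceil$ tokens of stage $s$ that have the most neurons in $\mathcal R$. Since $N_s\le4N_{s-1}$, they hold at least $|\mathcal R|/8$ of these neurons. Trimming each token to at most $\lceil d/2\rceil$ neurons leaves at least $|\mathcal R|/16$. Match the kept tokens $i_r$ to distinct good tokens $j_r$. At $j_r$, select as many neurons of $\mathcal C$ as were kept at $i_r$. We show that the resulting square minor is nonzero.

Let $W,V,A$ belong to stage $s$ and let $B$ belong to stage $s-1$. Let $U$ be the interpolation matrix between the two stages. Within a scale, take $U=\mathrm{Id}$ and $\iota(j)=j$. Choose $A=\mathrm{Id}$ and $V=\tau\,\mathrm{Id}$. Let $B$ be a Cauchy matrix, so that all its square submatrices are nonsingular.

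Put distinct unit vectors in coordinates 1 and 2 of the inputs. In coordinates 3 and 4 of the input of $i_r$, put the unit vector of $\iota(j_r)$. Let $W$ compute $\beta$ times the inner product of the query's coordinates 3, 4 with the key's coordinates 1, 2.

As $\beta\to\infty$, token $i_r$ attends only to $\iota(j_r)$. The derivatives of its softmax weights are $O(\beta e^{-c\beta})$ for some $c>0$. So the block of $J$ for the tokens $(i_r,j_{r'})$ tends to

$$\bigl(U_{i_rj_{r'}}+\tau\,\mathbf 1[r=r']\bigr)B.$$

Divide by $\tau$ and let $\tau\to\infty$. The selected submatrix tends to a block-diagonal matrix whose blocks are square submatrices of $B$. It is therefore nonsingular for suitable finite $\tau$ and $\beta$. ∎

### 5.2 Lower Bound Result for GELU Layers

**Theorem 5.2** (Lower bound, formal version of the first part of Theorem 1.5). *Let $d\ge4$, and let the weights satisfy Lemma 5.1. Every exact program that computes the model with $S\ge d$ registers makes at least*

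$$\prod_{s:\,N_sd\ge68S}\Bigl\lfloor\frac{N_sd}{68S}\Bigr\rfloor$$

*calls to $\Phi$. If $S\le n^2d/(68\cdot4^t)$ for an integer $t\ge0$, this product is at least $2^{Lt(t+1)}$.*

*Proof.* A call $\Phi(u)$ *touches* the neuron $e$ if $u=\pm p_e$ as germs. Each call touches at most one neuron.

By Lemma 4.1, each neuron $e$ has a derivation $D_e$ that vanishes on $\mathbb K$ and has the following values. We have $\psi_{D_e}(p_e)=1$. We have $\psi_{D_e}(u)=0$ for every argument $u\ne\pm p_e$ of $\Phi$ in the program or the model. Finally, $\chi_{D_e}=0$ on all exponents and logits.

Thus $D_e$ obeys the chain rule throughout the model, except that $D_e\mathrm{GELU}(p_e)=p_e$. In particular, $D_ep_{e'}=p_eJ_{e'e}$ for each neuron $e'$ of the next stage.

The program touches every neuron $e$ of the last stage. Otherwise $D_e$ would annihilate all outputs, by Lemma 4.2. But $D_e$ maps the output of that token to $p_e$ times a nonzero column of $B_L$.

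In this proof, call an interval *$s$-heavy* if it touches at least $17S$ distinct neurons of stage $s$. We claim that, for $s\ge2$, such an interval $I$ touches more than a quarter of the neurons of stage $s-1$.

Suppose not. Let $\mathcal R$ be the touched neurons of stage $s$, and let $\mathcal C$ be the untouched neurons of stage $s-1$. Consider $D=\sum_{e\in\mathcal C}f_eD_e$ with $f_e\in\mathcal M$. Requiring $D$ to vanish on $b(I)$ imposes $S$ linear conditions. Under these conditions, Lemma 4.2 shows that $D$ vanishes on $F(I)$, which contains $p_{e'}$ for every $e'\in\mathcal R$. Hence $J[\mathcal R,\mathcal C]$ has rank at most $S$. Lemma 5.1 gives rank at least $17S/16$, which proves the claim.

Now consider an interval that touches at least $N_sd/4$ neurons of stage $s$. Cut it each time the current piece has touched $17S$ distinct neurons of that stage. This produces at least $\lfloor N_sd/(68S)\rfloor$ disjoint $s$-heavy intervals. Alternating this cutting with the claim, from the last stage downward, proves the product bound.

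For $0\le j\le t$, each of the $L$ stages of scale $K-j$ contributes a factor of at least $4^{t-j}$. These factors multiply to $2^{Lt(t+1)}$. ∎

### 5.3 Upper Bound Result

The matching program is blockwise attention, as in [RS21], applied recursively.

**Theorem 5.3** (Upper bound, formal version of the second part of Theorem 1.5). *For all weights and every integer $0\le t\le K$, there is an exact program that is correct on every input, uses $O(L(t+1)n^2d/4^t)$ registers, and runs in time $2^{Lt(t+6)}\,\mathrm{poly}(n,d,L)$.*

*Proof.* Put $b=n^2/4^t$. First compute and store all the vectors $h_i^\ell$ of scales at most $K-t$. This takes $O(Lbd)$ registers and polynomial time.

For a stage in scale $K-t+j$, where $1\le j\le t$, a recursive procedure returns the outputs on any batch of at most $b$ tokens. It first fetches the inputs of these tokens. It then fetches the inputs of all visible tokens, $b$ at a time, and accumulates the softmax numerators and denominators. Finally, it applies the feed-forward layer.

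Apart from stored vectors, the procedure fetches at most $1+\sum_{j'=1}^j4^{j'}\le2\cdot4^j$ batches. Each batch needs at most 16 invocations at earlier stages, because the interpolation matrices have at most 16 nonzero entries per row. Each invocation itself uses $O(bd)$ registers and $O(n^4d^2)$ instructions.

The recursion depth is at most $Lt$, which gives the memory bound. There are $4^t\le n^2$ output batches. Each leads to at most $2\prod_{j=1}^t(32\cdot4^j)^L=2^{Lt(t+6)+1}$ invocations. ∎

### 5.4 Consequences

**Corollary 5.4** (Optimal time and memory). *Let $d\ge4$ and $d,L\le n^{O(1)}$. For almost all weights, the following hold.*

1. *Fix $0<\varepsilon<2$ and let $L=n^{o(1)}$. The optimal time with $n^{2-\varepsilon}d$ registers is $n^{(\varepsilon^2/4+o(1))L\log_2n}$.*
2. *For constant $L$, polynomial time is possible if and only if $S\ge n^2d/2^{O(\sqrt{\log n})}$.*
3. *For $L\ge\log_2n$, polynomial time requires $\Omega(n^2d)$ registers, and $O(n^2d)$ registers suffice.*

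*Proof.* For Part 1, apply Theorems 5.2 and 5.3, each with $t=(\varepsilon/2+o(1))\log_2n$.

By Theorem 5.2, polynomial time forces $Lt(t+1)=O(\log n)$ whenever $S\le n^2d/(68\cdot4^t)$. This gives the lower bounds in Parts 2 and 3. Theorem 5.3 with $t=O(\sqrt{\log n})$ completes Part 2.

For the upper bound in Part 3, store $h_i^0$ for the tokens generated so far. At scale $k$, rerun the $L$ layers on all of $G_{\le k}$, keeping two layers at a time. ∎

The argument of Theorem 5.2 also applies when no real values are fed back between scales.

**Corollary 5.5** (Quantized and causal models). *Let $d\ge4$. For almost all weights, an exact program with $S\ge d$ registers needs the following numbers of calls to compute the final-layer vectors.*

1. *At least $\lfloor n^2d/(68S)\rfloor^L$, for a VAR transformer whose outputs are rounded to a finite codebook, by any measurable rule, before each up-interpolation.*
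2. *At least $\lfloor Md/(68LS)\rfloor^L$, for an $L$-layer causal transformer on $M$ tokens, where $L$ divides $M$. Here $h_i^0=x_i$, and token $i$ attends to the tokens $j\le i$.*

*Proof.* For Part 1, all codewords are fixed on some subset of the correct inputs of positive measure. On that subset, the model agrees with the one that has every $U_k=0$ and a translated input. Lemma 5.1 uses copies only between different scales, and its conclusions are unaffected by translating $x$. So the proof of Theorem 5.2 applies to the last $L$ stages.

For Part 2, split the positions into $L$ consecutive groups of equal size. In layer $\ell$, count only the neurons of group $\ell$. Each token of that group sees all of group $\ell-1$, which is all that the witness in Lemma 5.1 needs. The proof of Theorem 5.2 then applies with $N_s=M/L$. ∎

## 6 Conclusion

Recomputation does not remove the quadratic memory cost of exact VAR generation. With attention alone, polynomial time requires $n^{2-o(1)}$ registers. With GELU layers, blockwise recomputation is optimal up to lower-order terms in the exponent, and at logarithmic depth polynomial time requires $\Omega(n^2d)$ registers.

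Two questions remain. For attention alone, our lower bound with $n^{2-\varepsilon}$ registers is $n^{\Omega(L\log\log n)}$, while the upper bound is $n^{O(L\log n)}$ when $Ld=n^{o(1)}$. The gap comes from the factor $2^m$ in Lemma 4.5. It is also open how far approximation can improve these trade-offs.

## References

- [Abe80] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
- [AS23] J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- [Ax71] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 1971.
- [BC92] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- [BNS92] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.
- [CFI+26] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.
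- [CLK+25] Y. Cao, X. Li, Y. Ke, Y. Liang, Z. Shi and Z. Song. Visual autoregressive transformers must use $\Omega(n^2d)$ memory. arXiv:2503.14881.
- [CM24] J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.
- [DKW11] S. Dziembowski, T. Kazana and D. Wichs. One-time computable self-erasing functions. *TCC*, 2011.
- [HO25] T. Haris and K. Onak. Compression barriers for autoregressive transformers. 2025.
- [LAK26] E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
- [LT82] T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM*, 1982.
- [QZS+26] K. U. Qasim, J. Zhang, M. K. Shaheen, R. Alharith and H. Zhang. The residual stream is all you need: on the redundancy of the KV cache in transformer inference. arXiv:2603.19664.
- [Ros76] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.*, 1976.
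- [RS21] M. N. Rabe and C. Staats. Self-attention does not need $O(n^2)$ memory. arXiv:2112.05682.
- [SXYY26] B. Saha, Y. Xu, C. Ye and H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
- [TJY+24] K. Tian, Y. Jiang, Z. Yuan, B. Peng and L. Wang. Visual autoregressive modeling: scalable image generation via next-scale prediction. *NeurIPS*, 2024.
- [Tom80] M. Tompa. Time-space tradeoffs for computing functions, using connectivity properties of their circuits. *JCSS*, 1980.
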